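# On the convergence of four-parameter preconditioned Hermitian and skew-Hermitian splitting methods for saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Pan's paper on the 4-GPHSS method asserts convergence for all positive parameters satisfying $\omega\tau=\alpha\beta$. That assertion is false. Under the same hypotheses we prove a necessary and sufficient condition for convergence, using one block determinant and the sign of a quadratic at $-1$. In particular, when $\omega\tau=\alpha\beta$, the method converges for every admissible problem and preconditioner exactly when $\omega\le\alpha\le\omega+2$. The same determinant gives a short proof of the known optimum of the two-parameter method. It also gives optimal values of all four parameters when the product $\alpha\beta$ is prescribed.

**Key–Words:** Saddle point problems, Hermitian and skew-Hermitian splitting, convergence criterion, optimal parameters, counterexample

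## 1 Introduction

Let $A\in\mathbb R^{m\times m}$ be symmetric positive definite, and let $B\in\mathbb R^{m\times n}$ have rank $n$, where $1\le n\le m$. The problem to be solved is

$$\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}p\\-q\end{pmatrix}.\tag{1}$$

The methods below also use a symmetric positive definite matrix $Q\in\mathbb R^{n\times n}$ and positive parameters $\omega,\tau,\alpha,\beta$. These assumptions hold throughout. We write $\sigma_1,\dots,\sigma_n>0$ for the singular values of $A^{-1/2}BQ^{-1/2}$, and $\sigma_{\min},\sigma_{\max}$ for the extreme ones.

The Hermitian and skew-Hermitian splitting (HSS) iteration is due to Bai, Golub and Ng [1], and Benzi and Golub [2] analysed it for saddle point problems. Bai, Golub and Pan [3] introduced the preconditioned version, PHSS. Its two-parameter extension, with unconditional convergence and optimal parameters, is the accelerated HSS method of Bai and Golub [4]. C. P. Pan [5] calls that method GPHSS and extends it to the four-parameter method 4-GPHSS. Noormohammadi Pour and Sadeghi Goughery [6] also study a four-parameter extension and prove convergence for a particular case. Only the abstract of [6] was available to us, so some overlap with it is possible.

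The main theorem of [5], its Theorem 6, states that 4-GPHSS converges whenever $\omega\tau=\alpha\beta$. **This statement is false, so it cannot be proved as printed.** Example 9 below is a counterexample of order three. Keeping exactly its hypotheses, we prove that its conclusion holds if and only if

$$(\alpha+\omega)^2\,\frac{\sigma_{\max}^2}{\alpha\beta+\sigma_{\max}^2}<2(2\alpha\omega+\alpha-\omega).\tag{2}$$

This establishes every true instance of the statement and refutes all the others.

The argument in [5] computes the four blocks of the iteration matrix, transforms them by a singular value decomposition, and estimates the expanded coefficients of a quadratic. We avoid these steps by obtaining that quadratic directly as a convex combination of two factored quadratics. The hypothesis $\omega\tau=\alpha\beta$ makes their constant terms equal, and only one sign remains to be checked.

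The individual tools are classical. Eliminating a block to reach a scalar quadratic is standard for SOR-like methods [7, 8], and the root test is found in [9]. The polynomial (8) below is that of the second-order Richardson method, whose optimal tuning [10] we reuse. The ratio $(1-\lambda)/(1+\lambda)$ in the proof of Theorem 7 is also a familiar device; see, for example, [11]. None of our proofs depends on a result from these references.

## 2 The four-parameter iteration

Write (1) as $(H+S)z=b$, and put

$$H=\begin{pmatrix}A&0\\0&0\end{pmatrix},\quad S=\begin{pmatrix}0&B\\-B^T&0\end{pmatrix},\quad P_1=\begin{pmatrix}\omega A&0\\0&\tau Q\end{pmatrix},\quad P_2=\begin{pmatrix}\alpha A&0\\0&\beta Q\end{pmatrix}.$$

**Algorithm 1** (4-GPHSS [5]). Starting from any $z^{(0)}$, solve successively

$$\begin{cases}(P_1+H)z^{(j+1/2)}=(P_1-S)z^{(j)}+b,\\ (P_2+S)z^{(j+1)}=(P_2-H)z^{(j+1/2)}+b.\end{cases}\tag{3}$$

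GPHSS is the case $\alpha=\omega$, $\beta=\tau$. PHSS is the case of four equal parameters.

Both matrices on the left have positive definite symmetric part and are therefore invertible. Each half-step fixes the solution of (1), so a full step multiplies the error by

$$\mathcal L=(P_2+S)^{-1}(P_2-H)(P_1+H)^{-1}(P_1-S).$$

The method converges to the solution from every starting vector if and only if the spectral radius satisfies $\rho(\mathcal L)<1$.

Set

$$a=\frac{\alpha-1}{\omega+1},\qquad c=\frac\beta\tau,\qquad r=\frac{\omega(\alpha-1)}{\alpha(\omega+1)},\qquad h=(1+a)(1+c).\tag{4}$$

Positivity of the parameters gives $r<1$ and $h>0$. Since $(P_2-H)(P_1+H)^{-1}=\operatorname{diag}(aI_m,cI_n)$, we have

$$\mathcal L=\begin{pmatrix}\alpha A&B\\-B^T&\beta Q\end{pmatrix}^{-1}\begin{pmatrix}\alpha rA&-aB\\cB^T&\beta Q\end{pmatrix}.\tag{5}$$

Finally, let $G=B^TA^{-1}B$, so that $Q^{-1}G$ has the eigenvalues $\sigma_k^2$. Put

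$$s_k=\frac{\sigma_k^2}{\alpha\beta+\sigma_k^2}\in(0,1).$$

The extreme values $s_{\min},s_{\max}$ correspond to $\sigma_{\min},\sigma_{\max}$.

## 3 Convergence analysis

**Lemma 2.** *For all positive parameters,*

$$\det(\lambda I-\mathcal L)=(\lambda-r)^{m-n}\prod_{k=1}^nf_k(\lambda),\tag{6}$$

*where*

$$f_k(\lambda)=(1-s_k)(\lambda-1)(\lambda-r)+s_k(\lambda+a)(\lambda+c).\tag{7}$$

*Proof.* By (5),

$$(P_2+S)(\lambda I-\mathcal L)=\begin{pmatrix}\alpha(\lambda-r)A&(\lambda+a)B\\-(\lambda+c)B^T&\beta(\lambda-1)Q\end{pmatrix}.$$

For $\lambda\ne r$, block elimination shows that its determinant is a nonzero constant times

$$(\lambda-r)^{m-n}\det\!\big[\alpha\beta(\lambda-1)(\lambda-r)I+(\lambda+a)(\lambda+c)Q^{-1}G\big].$$

The last determinant equals $\prod_k(\alpha\beta+\sigma_k^2)f_k(\lambda)$. Thus the two sides of (6) are proportional polynomials, and both are monic. □

**Lemma 3.** *Both roots of a real monic quadratic $f$ lie in the open unit disc if and only if $f(0)<1$, $f(1)>0$ and $f(-1)>0$.*

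*Proof.* Necessity follows from $f(0)=\lambda_1\lambda_2$ and $f(\pm1)=(1\mp\lambda_1)(1\mp\lambda_2)$. Conversely, assume the three inequalities. Nonreal roots have squared modulus $f(0)<1$. Real roots lie together in one of $(-\infty,-1)$, $(-1,1)$, $(1,\infty)$, and $f(0)<1$ excludes the outer intervals. □

We can now prove the corrected main theorem.

**Theorem 4.** *Let $A,Q$ be symmetric positive definite, let $B$ have full column rank, and let $\omega,\tau,\alpha,\beta>0$ satisfy $\omega\tau=\alpha\beta$. Then $\rho(\mathcal L)<1$ if and only if (2) holds.*

*Proof.* Here $c=\omega/\alpha$, so $ac=r$ and (7) becomes

$$f_k(\lambda)=\lambda^2-(1+r-hs_k)\lambda+r.\tag{8}$$

We always have $f_k(0)=r<1$ and $f_k(1)=hs_k>0$, while $f_k(-1)=2(1+r)-hs_k$. By Lemma 3, the roots of all the $f_k$ lie in the open unit disc exactly when

$$hs_{\max}<2(1+r).\tag{9}$$

This inequality forces $r>-1$, so it also controls the factor $(\lambda-r)^{m-n}$ in (6). Multiplying (9) by $\alpha(\omega+1)$ gives (2). □

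**Corollary 5.** *Fix positive parameters with $\omega\tau=\alpha\beta$. The method converges for all admissible $A,B,Q$ if and only if*

$$\omega\le\alpha\le\omega+2.$$

*In particular, GPHSS and PHSS converge for all positive parameters.*

*Proof.* We always have $s_{\max}\in(0,1)$, and rescaling $Q$ produces every value in this interval. Hence (2) always holds if and only if $(\alpha+\omega)^2\le2(2\alpha\omega+\alpha-\omega)$. This is $(\alpha-\omega)(\alpha-\omega-2)\le0$. □

The last assertion recovers Theorem 7 and Corollary 8 of [5].

**Remark 6.** The lemmas also decide convergence without the relation $\omega\tau=\alpha\beta$. We still have $f_k(1)=hs_k>0$, and both $f_k(0)$ and $f_k(-1)$ are affine in $s_k$. Therefore $\rho(\mathcal L)<1$ if and only if

$$(1-s)r+sac<1,\qquad 2(1-s)(1+r)+s(1-a)(1-c)>0$$

for $s=s_{\min}$ and $s=s_{\max}$, and in addition $r>-1$ when $m>n$.

We turn to optimal parameters. For $\kappa\ge1$ define $R(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $0\le\rho<1$,

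$$\kappa\le\Big(\frac{1+\rho}{1-\rho}\Big)^2\iff\rho\ge R(\kappa).\tag{10}$$

The next result is Theorem 9 of [5], at full strength; see also [4]. Our proof needs no case distinctions.

**Theorem 7.** *For GPHSS, the minimum of $\rho(\mathcal L)$ over $\omega,\tau>0$ is $R(\kappa)$, where $\kappa=\sigma_{\max}/\sigma_{\min}$. It is attained at*

$$\omega^*=\frac{\sigma_{\max}+\sigma_{\min}}{2\sqrt{\sigma_{\max}\sigma_{\min}}},\qquad\tau^*=\frac{\sigma_{\max}\sigma_{\min}}{\omega^*}.$$

*Proof.* Here $c=1$ and $a=r=(\omega-1)/(\omega+1)$, so

$$f_k(\lambda)=\lambda^2-(1+r)(1-2s_k)\lambda+r.$$

Let $\rho=\rho(\mathcal L)$, which is less than $1$ by Corollary 5, and put $K=(1+\rho)/(1-\rho)$. The roots $\lambda_1,\lambda_2$ of $f_k$ have modulus at most $\rho$. Hence

$$\frac{\sigma_k^2}{\omega\tau}=\frac{f_k(1)}{f_k(-1)}=\left|\frac{1-\lambda_1}{1+\lambda_1}\right|\left|\frac{1-\lambda_2}{1+\lambda_2}\right|\in[K^{-2},K^2].$$

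Comparing the extreme singular values gives $\kappa\le K^2$, so $\rho\ge R:=R(\kappa)$ by (10).

At $(\omega^*,\tau^*)$ we have $r=R^2$, $s_{\min}=1/(\kappa+1)$ and $s_{\max}=\kappa/(\kappa+1)$. Therefore

$$(1+r)|1-2s_k|\le(1+R^2)\frac{\kappa-1}{\kappa+1}=2R.$$

Each $f_k$ thus has nonpositive discriminant and constant term $R^2$, so its roots have modulus $R$. The only other possible eigenvalue is $r=R^2\le R$. □

The choice of all four parameters is left open in [5]. Eliminating $x$ from the second half-step of (3) leads to a system with matrix $G+\alpha\beta Q$. It is therefore natural to optimize with $\alpha\beta$ held fixed.

**Theorem 8.** *Fix $\gamma>0$. The minimum of $\rho(\mathcal L)$ over all positive parameters with $\alpha\beta=\gamma$ is $R(\kappa_\gamma)$, where*

$$\kappa_\gamma=\frac{s_{\max}}{s_{\min}}=\frac{\sigma_{\max}^2(\gamma+\sigma_{\min}^2)}{\sigma_{\min}^2(\gamma+\sigma_{\max}^2)}.$$

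*It is attained by the parameters (11) below, which satisfy $\omega\tau=\alpha\beta$.*

*Proof.* For the lower bound we may assume $\rho=\rho(\mathcal L)<1$. The roots of $f_k$ then satisfy

$$hs_k=f_k(1)=|1-\lambda_1|\,|1-\lambda_2|\in[(1-\rho)^2,(1+\rho)^2].$$

Comparing $s_{\max}$ with $s_{\min}$ and using (10) gives $\rho\ge R:=R(\kappa_\gamma)$.

For attainment, put $h_*=(1+R)^2/s_{\max}=(1-R)^2/s_{\min}$. Since $s_{\max}<1$, we have $h_*-1-R^2>2R$. Hence

$$t^2-(h_*-1-R^2)t+R^2$$

has real roots $0\le a_*<c_*$. Choose

$$\alpha=\frac{1+a_*}{1-R^2},\qquad\omega=c_*\alpha,\qquad\beta=\frac\gamma\alpha,\qquad\tau=\frac\gamma\omega.\tag{11}$$

These numbers are positive, and $a_*c_*=R^2$ gives $\alpha-1=a_*(\omega+1)$. Thus (4) yields $a=a_*$, $c=c_*$, $r=R^2$ and $h=h_*$.

Since $(1-R)^2\le hs_k\le(1+R)^2$, the linear coefficient in (8) has modulus at most $2R$. As in Theorem 7, the roots of every $f_k$ have modulus $R$, and $\rho(\mathcal L)=R$. □

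At $\gamma=\sigma_{\min}\sigma_{\max}$ we get $\kappa_\gamma=\sigma_{\max}/\sigma_{\min}$. So the two extra parameters cannot improve the optimal GPHSS spectral radius while keeping its matrix $G+\gamma Q$.

As $\gamma\to0$, we have $R(\kappa_\gamma)\to0$, so the infimum of $\rho(\mathcal L)$ over all four parameters is zero. In this limit, however, each step amounts to solving with the Schur complement $G$ of the original problem.

## 4 Numerical examples

All values below are exact and can be checked by hand.

**Example 9** (counterexample to [5, Theorem 6]). Take

$$A=I_2,\quad B=\begin{pmatrix}1\\0\end{pmatrix},\quad Q=1,\quad\omega=\tau=1,\quad\alpha=\tfrac14,\quad\beta=4.$$

Then $\omega\tau=\alpha\beta=1$. Let $b=0$, so that the solution is zero, and start from $z^{(0)}=(0,1,0)^T$. This vector satisfies

$$Sz^{(0)}=0,\qquad Hz^{(0)}=P_1z^{(0)}=z^{(0)},\qquad P_2z^{(0)}=\tfrac14z^{(0)}.$$

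The first half-step of (3) multiplies it by $1/2$ and the second by $-3$. Hence $z^{(j)}=(-3/2)^jz^{(0)}$, which diverges. The proof in [5] asserts $|r|<1$ for all positive parameters, whereas here $r=-3/2$.

**Example 10.** Adding the hypothesis $|r|<1$ does not repair the statement. Take

$$m=n=1,\quad A=Q=1,\quad B=3,\quad\omega=\tau=1,\quad\alpha=5,\quad\beta=\tfrac15.$$

Then $r=2/5$, and the characteristic polynomial is $\lambda^2+\frac{46}{25}\lambda+\frac25$. Its value at $-1$ is $-11/25$, so $\mathcal L$ has an eigenvalue below $-1$. Accordingly (2) fails: its left side is $162/5$ and its right side is $28$.

**Example 11.** Suppose $\sigma_{\min}=1$ and $\sigma_{\max}=4$. Theorem 7 gives $\omega^*=5/4$, $\tau^*=16/5$ and $\rho(\mathcal L)=1/3$. By Theorem 8, no positive parameters with $\alpha\beta=4$ do better. For $\alpha\beta=7/8$ we have $\kappa_\gamma=16/9$, and the least spectral radius is $1/7$.
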